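# QUADRATIC GROWTH IMPLIES NEITHER LOCAL UNIQUENESS NOR THE EXISTENCE OF REGULARIZATION PATHS IN STATE-CONSTRAINED PARABOLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the semilinear heat equation with distributed control and constant control and state bounds are considered in any space dimension. The nonlinearity is assumed to be smooth and monotone, with nonzero second derivative at the upper state bound, and the control bounds must leave enough room to reach that bound. A desired state and a desired control of class $C^\infty$ are constructed for which the unique global solution satisfies a linearized Slater condition, separation of the active sets, and a global quadratic growth condition. Nevertheless, this solution is the uniform limit of other local solutions. Moreover, no connected set of stationary points of the Moreau-Yosida or of the Lavrentiev regularized problems reaches it, although their global solutions converge to it. For the linear heat equation, the construction gives $C^\infty$ data at which the solution is not directionally differentiable with respect to the desired state.

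**Key words.** optimal control, semilinear parabolic equation, pointwise state constraints, quadratic growth, local uniqueness, Moreau-Yosida regularization, Lavrentiev regularization, path-following

## 1. Introduction

Control problems with pointwise state constraints are commonly solved by the Moreau-Yosida regularization of Ito and Kunisch [9] or by the Lavrentiev regularization of Meyer, Rösch and Tröltzsch [15]. The parameter is driven to its limit by continuation, cf. Hintermüller and Kunisch [8]. For nonconvex problems, the convergence theory rests on a quadratic growth condition at the solution $\bar u$ to be approximated [10, 17].

For semilinear parabolic equations, Neitzel and Tröltzsch [17] proved under growth and Slater conditions that $\bar u$ is the limit of a sequence of regularized local solutions. They also proved local uniqueness for a fixed Lavrentiev parameter, under a second-order condition and a separation condition. They left open whether, in the unregularized problem, other local solutions can accumulate at a point of quadratic growth, and suggested that this might be ruled out in one space dimension. Their results raise a second question, which is decisive for continuation methods: can the approximating sequence be replaced by a path?

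There are reasons to expect good behavior. In smooth finite-dimensional programming with a constraint qualification and a unique multiplier, quadratic growth forces a stationary point to be isolated [1, 19]. Similar results hold for subdifferentially continuous functions that are semi-algebraic [7], or prox-regular and twice epi-differentiable [3]. The counterexamples in [7] are nonsmooth functions. The disconnected solution sets of bifurcation theory [22] occur at degenerate points. Tracking problems can have several minimizers [18], but this says nothing about accumulation under quadratic growth.

We show that both local uniqueness and the existence of a path can fail, in every dimension $N\ge1$, for $C^\infty$ data and constant bounds. The result covers, for instance, the equation $y_t-\Delta y+y^3=u$ with any Tikhonov parameter. The desired state and control are constructed for this purpose, and nothing is claimed for generic or analytic data. The solution violates the classical second-order sufficient conditions, such as those of [13], so results that assume them are not affected.

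The growth comes instead from the curvature of the feasible set, cf. Kawasaki [12] and Christof and Wachsmuth [6]. We make this set behave like a polygon inscribed in a parabola. Inscribed polygons were used by Kruskal [14] and Shapiro [21] to obtain nondifferentiable projections in finite dimensions. The new point is that a pointwise bound with smooth data can produce such a geometry. Our maximum principle for the adjoint state follows an idea of Casas, Mateos and Vexler [2] and Christof and Vexler [5]. The use of many small sets of suitable capacity is familiar from homogenization [4].

## 2. The control problem and the main results

We consider

$$(P)\qquad \text{Minimize } f(u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u-u_d\|^2$$

subject to

$$y_t-\Delta y+d(y)=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0,$$
$$u_a\le u\le u_b,\qquad y_a\le y\le y_b\quad\text{in }Q.$$

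Here $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $z^\pm=\max(\pm z,0)$.

**Assumption 2.1.** *$\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded $C^{1,1}$ domain, and $T,\nu>0$. The function $d\in C^\infty(\mathbb R)$ satisfies $d'\ge0$ and $d(0)=0$. The bounds are constants with*
$$y_a<0<y_b,\qquad u_a<0,\qquad u_b>d(y_b)+y_b/T.$$

The set $U_{ad}=\{u_a\le u\le u_b\}$ carries the $L^2$ topology. Local solutions are understood in this topology, so they are also local solutions in the sense of $L^\infty$. Let $G:u\mapsto y$ be the control-to-state map, and put

$$W=\{z\in H^{2,1}(Q):z(\cdot,0)=0,\ \partial_nz=0\},\qquad D_y=\partial_t-\Delta+d'(y).$$

We use the following standard facts. The map $G$ is $C^1$ from $L^r(Q)$ to $C(\bar Q)$ for $r>N/2+1$. Weak convergence in $U_{ad}$ implies that the states converge uniformly and weakly in $W$. The operator $\partial_t-\Delta+e$ is an isomorphism from $W$ onto $L^2(Q)$, uniformly for $e$ in bounded subsets of $L^\infty(Q)$. In particular, $\|G(u)-G(u')\|_W$ and $\|u-u'\|$ are comparable on $U_{ad}$.

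The Moreau-Yosida problem $(P_\gamma)$ is to minimize
$$f(u)+\tfrac\gamma2\big(\|(y-y_b)^+\|^2+\|(y_a-y)^+\|^2\big)$$
over $U_{ad}$. The Lavrentiev problem $(P_\lambda)$ is $(P)$ with the state constraints replaced by $y_a\le\lambda u+y\le y_b$. To treat both together, we write $\gamma=1/\lambda$.

**Definition 2.2.** *A pair $(\lambda,u)$ with $\lambda>0$ is stationary for the Lavrentiev method if $u$ is feasible for $(P_\lambda)$ and*
$$D_y^*p=y-y_d+\mu,\qquad p(\cdot,T)=0,\qquad\partial_np=0,$$
$$(\nu(u-u_d)+p+\lambda\mu,\,u'-u)\ge0\qquad\forall u'\in U_{ad}.$$
*Here $\mu=\mu_b-\mu_a$, where $\mu_a,\mu_b\in L^2(Q)$ are nonnegative and vanish where the respective mixed constraint is inactive. For the Moreau-Yosida method, we require only $u\in U_{ad}$, take $\mu=\gamma(y-y_b)^+-\gamma(y_a-y)^+$, and omit the term $\lambda\mu$.*

**Theorem 2.3.** *Let Assumption 2.1 hold and let $d''(y_b)\ne0$. Then there are $y_d,u_d\in C^\infty(\bar Q)$ and a feasible Lipschitz control $\bar u$ with the following properties.*

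*(i) There is $c_0>0$ such that $f(u)\ge f(\bar u)+c_0\|u-\bar u\|^2$ for all feasible $u$. The linearized Slater condition holds at $\bar u$. The bounds $u_a,u_b,y_a$ are inactive with a positive margin. The multiplier of $y\le y_b$ is a bounded function whose support is the whole active set.*

*(ii) There are pairwise distinct local solutions $u_j\neq\bar u$ of $(P)$ with $\|u_j-\bar u\|_\infty\to0$. No continuous feasible curve from $u_j$ to $\bar u$ stays in $\{f\le f(u_j)\}$.*

*(iii) For both methods, the global solutions converge to $\bar u$ in $L^2(Q)$ as $\lambda\to0$. The number of local solutions in any fixed $L^2$-neighborhood of $\bar u$ tends to infinity.*

*(iv) For both methods, no connected set of stationary pairs in $(0,\infty)\times L^2(Q)$ has $(0,\bar u)$ in its closure.*

Part (iv) excludes continuous paths $\lambda\mapsto u_\lambda$ ending at $\bar u$. It also excludes curves with turning points and curves that pass through saddle points.

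The construction has a consequence for convex problems as well. It contrasts with Mignot's theorem [16] on the second-order obstacle problem.

**Theorem 2.4.** *Let Assumption 2.1 hold with $d=0$, and let $u_d=0$. There are $y_d\in C^\infty(\bar Q)$ and $\psi\in C_c^\infty(Q)$ such that the optimal state and control for the desired state $y_d-\rho\psi$ have no right derivative at $\rho=0$, even weakly in $L^2(Q)$.*

The proof is guided by a scalar model. Let $s_j\downarrow0$ very fast, and let $\pi$ be the piecewise linear interpolant of $\sigma^2$ at the nodes $s_j$. Then $\frac23\pi(\sigma)-\frac12\sigma^2\ge\frac16\sigma^2$, but this function has a local minimum at every small node. The multiplier will generate the term $\pi$, and the Hessian of the Lagrangian will generate the negative square.

## 3. Construction of the data

By Assumption 2.1, there is a nondecreasing $y^0\in C^\infty[0,T]$ that vanishes near $0$ and equals $y_b$ exactly on an interval $[t_0,T]$, $t_0<T$, such that
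$$u_a<u^0:=y^0_t+d(y^0)<u_b.$$
Fix $t_0<t_1<t_2<t_3<T$ and put $Q_*=\Omega\times(t_3,T)$. Let $\omega(t)$ be smooth and nondecreasing, equal to $0$ near $[0,t_2]$ and to $1$ near $[t_3,T]$.

Assume $0\in\Omega$, and write $x=(x_1,x')$ and $\zeta=(x',t)$. Let $S'$ be a small open box around $0\in\mathbb R^{N-1}$, which is a point if $N=1$. Set
$$S=S'\times(t_1,t_2),\qquad\Gamma=\{0\}\times\bar S,\qquad Z(r)=[-r,r]\times\bar S.$$
Fix $r_0\in(0,1)$ and an open set $U\Subset\Omega\times(t_0,t_3)$ with $Z(r_0)\subset U$ and $\omega=0$ on $U$.

We equip $W$ with the inner product
$$\langle z,k\rangle=\nu(D_{y^0}z,D_{y^0}k)+(z,k)$$
and the associated norm $\|\cdot\|_W$. The traces $\tau_0z=z(0,\cdot)$ and $\tau_1z=\partial_1z(0,\cdot)$ are compact maps from $W$ to $L^2(S)$. Taylor's formula gives

$$|z(x_1,\zeta)-\tau_0z(\zeta)-x_1\tau_1z(\zeta)|\le|x_1|^{3/2}\|\partial_1^2z(\cdot,\zeta)\|_{L^2(-r_0,r_0)}.\tag{3.1}$$

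Finally, let
$$V=\{z\in W:\tau_0z=0,\ z=0\text{ on }Q_*\},\qquad E_\chi(z,k)=\int_S\chi\,\tau_1z\,\tau_1k\,d\zeta .$$

### 3.1. A direction of negative curvature

**Lemma 3.1.** *There are $0\le\chi\in C_c^\infty(S)$, a unit vector $h\in V$, a number $\alpha\in(0,1)$, and a positive $m\in C^\infty(\bar\Omega)$ that is constant near $\partial\Omega$, with the following properties. We have $\langle m\omega,h\rangle=1$. With $L=\|m\omega\|_W\ge1$ and $\kappa=\alpha/(324L^2)$,*
$$E_\chi(h,k)=(1+\kappa)\langle h,k\rangle\quad\forall k\in V,\qquad E_\chi(k,k)\le(1-\alpha)\|k\|_W^2\quad\forall k\in V,\ k\perp h.$$

*Proof.* For bounded $\chi\ge0$, the form $E_\chi$ defines a compact nonnegative operator on $V$. First take $\chi=1$, with largest eigenvalue $e_1>0$ and eigenspace $V_1$. We claim that each $h\in V_1\setminus\{0\}$ satisfies $\langle m\omega,h\rangle\ne0$ for some $m$ of the stated type.

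Let $A=-\Delta+d'(y_b)$ with Neumann conditions. Let $\varphi\in\operatorname{dom}A$, and let $\rho(t)$ be smooth and vanish on $[0,t_0]$. The mixed terms in $\langle h,\rho\varphi\rangle$ integrate to zero because $h(T)=0$. Hence
$$\langle h,\rho\varphi\rangle=\int\nu\rho'(h_t,\varphi)_\Omega+\rho\big[\nu(Ah,A\varphi)_\Omega+(h,\varphi)_\Omega\big]\,dt.$$
It follows that $\nu h_{tt}=(\nu A^2+1)h$ on $(t_2,t_3)$. On this interval $h=\sum a_n\sinh(b_n(t_3-t))\varphi_n$, where $\varphi_n$ are the eigenfunctions of $A$ and $b_n>0$. In particular $h_t(t_3-)\in L^2(\Omega)$, and integration by parts gives
$$\langle m\omega,h\rangle=\nu(m,h_t(t_3-))_\Omega.$$
If this vanishes for all admissible $m$, then all $a_n$ vanish, so $h=0$ for $t>t_2$.

In that case, consider the form
$$\nu\|A\varphi\|_\Omega^2+\|\varphi\|_\Omega^2-e_1^{-1}\|\partial_1\varphi(0,\cdot)\|_{L^2(S')}^2$$
on $\{\varphi\in\operatorname{dom}A:\varphi(0,\cdot)=0\text{ on }S'\}$. It is closed and bounded below, and its domain is dense and compactly embedded in $L^2(\Omega)$. Its eigenfunctions $\tilde\varphi_n$ therefore form a basis. Testing with $\rho\tilde\varphi_n$, $\rho\in C_c^\infty(t_1,t_3)$, shows that $(h(t),\tilde\varphi_n)_\Omega$ solves a linear homogeneous second-order ODE on $(t_1,t_3)$. It vanishes on $(t_2,t_3)$, hence on $(t_1,t_3)$. Thus $\tau_1h=0$, contradicting $e_1>0$. This proves the claim.

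Next, take an orthonormal basis $(h^i)$ of $V_1$ and an $L^2$-Lebesgue point of $(\tau_1h^i)_i$ with nonzero value. Let $\phi$ be the normalized indicator of a small ball around it. The matrix $E_\phi(h^i,h^k)$ is close to a nonzero positive semidefinite matrix of rank one, so its largest eigenvalue is simple. By first-order perturbation theory [11], the largest eigenvalue for $\chi=1+\varepsilon\phi$ is simple for small $\varepsilon>0$. Its eigenvector tends to a unit vector of $V_1$, so it is not orthogonal to some $m\omega$.

Approximate this $\chi$ boundedly and almost everywhere by nonnegative functions in $C_c^\infty(S)$. Since $\tau_1$ is compact, the operators converge in norm, and both properties persist. Normalize $m$ and the sign of $h$. Choose $\alpha$ so that the second eigenvalue is at most $1-2\alpha$ times the first. Finally, scale $\chi$ so that the first equals $1+\kappa$. ∎

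Put $w=\chi\tau_1h/(1+\kappa)$ and $\ell(z)=\int_Sw\,\tau_1z$ for $z\in W$. Then $\ell=\langle h,\cdot\rangle$ on $V$, and $\int_S|w||\tau_1h|=1$.

We now fix a small $\eta>0$. **The constants in $O(\eta)$ depend only on the objects chosen so far.** Only finitely many smallness conditions on $\eta$ will occur. Other constants may depend on $\eta$ and on later choices.

Under the hypotheses of Theorem 2.3 we have $d(y_b)>0$, since otherwise $d$ would vanish on $[0,y_b]$.

**Lemma 3.2.** *For all small $\delta>0$ there is $c\in C_c^\infty((-\delta,\delta)\times S)$ such that, with $\theta_L=d(y_b)/\delta$,*
$$|(ck,k')-E_\chi(k,k')|\le\eta\|k\|_W\|k'\|_W,\qquad
\big|\theta_L^{-1}\big(\langle u^0,k\rangle-(cu^0,k)\big)+\ell(k)\big|\le\eta\|k\|_W$$
*for $k,k'\in V$. If $z\in W$ and $\tau_0z=\tau_1z=0$, then $(|c|z,z)\le C\delta\|z\|_W^2$, with $C$ independent of $\delta$.*

*Proof.* Take $\phi_0,\phi_1\in C_c^\infty(-1,1)$, with $\phi_0$ even, $\phi_1$ odd, and $\int\phi_0(r)r^2dr=\int\phi_1(r)r\,dr=1$. Let $\tilde w\in C_c^\infty(S)$ be sufficiently close to $w$ in $L^2(S)$, and put
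$$c=\delta^{-3}\big(\phi_0(x_1/\delta)\chi+\phi_1(x_1/\delta)\tilde w\big).$$
For unit vectors $k,k'\in V$, (3.1) gives
$$(ck,k')=E_\chi(k,k')+O(\delta^{1/2}),\qquad\delta\,(c,k)=\int_S\tilde w\,\tau_1k+O(\delta^{1/2}).$$
Since $u^0=d(y_b)$ on $\operatorname{supp}c$, the first two estimates follow. The last one follows from (3.1) and $|c|\le C\delta^{-3}$. ∎

### 3.2. Multipliers concentrated near a hypersurface

We first approximate $h$. There is $\tilde h\in V\cap C^\infty(Q)$ with $\|\tilde h-h\|_W\le\eta$ that vanishes for $t$ near $[t_3,T]$ and for which $\tilde h$ and $(\partial_t-\Delta)\tilde h$ are bounded.

To see this, split $h=\phi h+(1-\phi)h$, where $\phi\in C_c^\infty(U)$ equals $1$ near $\Gamma$. In the second term, approximate $h$ by finite sums $\sum\rho_n(t)\varphi_n(x)$ with $\rho_n\in C_c^\infty(0,t_3)$. Dilate the first term slightly in $\zeta$ and mollify it in $\zeta$, so that its trace vanishes near $\bar S$. Then mollify in $x_1$. The resulting trace is small in every $C^k$ near $\bar S$ and can be subtracted with a cutoff.

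Choose $0\le a\in C_c^\infty(U)$, independent of $x_1$ on $Z(r_0)$, with $|\tau_1\tilde h|+\eta\le a\le|\tau_1\tilde h|+2\eta$ there. Put
$$\hat w=|w|+\eta,\qquad\beta=\int_S\hat w\,a=1+O(\eta).$$
We may assume $\beta\le4/3$. Take $r_1<r_0$ so small that

$$|\tilde h|\le|x_1|(a-\eta/2)\quad\text{on }Z(r_1).\tag{3.2}$$

The next lemma is the key to the construction. A smooth multiplier can act on the values on $\Gamma$ while leaving the normal derivative almost free.

**Lemma 3.3.** *Let $0\le q\in L^2(S)$, let $\varphi\in C^\infty(Q)$ vanish on $\Gamma$, and let $0<r<r_0$ and $\varepsilon>0$. There are functions $\mu\ge0$ and $0\le\vartheta\le1$, with $\mu$ and $1-\vartheta$ in $C_c^\infty((-r,r)\times S)$, such that $\vartheta=0$ near $\operatorname{supp}\mu$ and*
$$\Big|(\mu,z)-\int_Sq\,\tau_0z\Big|\le\varepsilon\|z\|_W\quad\forall z\in W,\qquad\|(1-\vartheta)\varphi\|_W\le\varepsilon.$$

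*Proof.* We may assume $q\in C_c^\infty(S)$. The space $W$ embeds in $C([0,T];H^1(\Omega))\cap C^{1/2}([0,T];L^2(\Omega))$. By the trace inequality, the map $(x_1,t)\mapsto z(x_1,\cdot,t)\in L^2(S')$ is therefore Hölder continuous, with norm at most $C\|z\|_W$. Thus $\int_Sq\,\tau_0z$ is approximated in $W^*$ by a Riemann sum in time with finitely many nodes $t^i\in(t_1,t_2)$.

Fix these nodes. Replace evaluation at $(0,t^i)$ by a smooth nonnegative average over $\{|x_1|<\rho,\ |t-t^i|<\rho^2\}$. For small $\rho$, this defines $\mu$.

Let $1-\vartheta$ be the sum of rescaled cutoffs for these rectangles, multiplied by a fixed cutoff in $x'$. Its support has measure $O(\rho^3)$, and $|\varphi|\le C\rho$ there. The time derivative and the second space derivatives of $(1-\vartheta)\varphi$ are $O(\rho^{-1})$. Hence $\|(1-\vartheta)\varphi\|_W^2=O(\rho)$. ∎

Starting from $\Theta_0=1$, apply the lemma inductively with $r=r_j$, $q=\hat w/r_j$ and $\varphi=\Theta_{j-1}\tilde h$. We obtain $\mu_j$, $\vartheta_j$ and $\Theta_j=\vartheta_j\Theta_{j-1}$ with

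$$\Big|(\mu_j,z)-\frac1{r_j}\int_S\hat w\,\tau_0z\Big|\le2^{-j}\|z\|_W,\qquad\|(\Theta_j-\Theta_{j-1})\tilde h\|_W\le2^{-j}\eta.\tag{3.3}$$

Then choose $r_{j+1}\le r_j/2$ such that $r_{j+1}\|\Theta_ja\|_W\le2^{-j}$. Put
$$Z_j=Z(r_j),\qquad h_j=\Theta_j(\tilde h+r_{j+1}a).$$
The $h_j$ are uniformly bounded and converge in $W$ to some $h_\infty\in V$ with $\|h_\infty-h\|_W\le2\eta$. The limit vanishes on every $\operatorname{supp}\mu_i$.

Let $F$ be the closure of $\bigcup_j\operatorname{supp}\mu_j$. By (3.3), $r_j(\mu_j,\phi k)\to\int_S\hat w\,\tau_0(\phi k)$ for $k\in W$ and $\phi\in C_c^\infty(Q)$. Since $\hat w>0$, it follows that $\Gamma\subset F$ and that

$$k=0\text{ a.e. on }\textstyle\bigcup_j\{\mu_j>0\}\quad\Longrightarrow\quad\tau_0k=0.\tag{3.4}$$

By (3.2), $h_j\ge0$ in a neighborhood of the compact set
$$F\cup Z_{j+1}=Z_{j+1}\cup\textstyle\bigcup_{i\le j}\operatorname{supp}\mu_i.$$
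Fix a compact neighborhood $U_0\subset U$ of $Z(r_0)$. Smoothing $h_j^-$ from above and cutting off, we find $g_j\in C_c^\infty(U)$ with

$$0\le g_j\le h_j^-+2^{-j}r_j,\qquad g_j\ge h_j^-\text{ on }U_0,\qquad g_j=0\text{ on }F\cup Z_{j+1}.\tag{3.5}$$

### 3.3. The desired state and control

The amplitudes are chosen after the geometry, which is why the data can be smooth. Let $\varepsilon_0\in(0,1)$ and $s_0=1$. Choose $s_j>0$ with $s_jC_j^2\le\varepsilon_02^{-j}s_{j-1}$, where
$$C_j=r_{j+1}^{-2}+\|\mu_j\|_{C^j}+\|\mu_{j+1}\|_{C^j}+\|g_j\|_{C^{j+4}}+\|(\partial_t-\Delta)h_j\|_\infty.$$

Put $m_*=\varepsilon_0m$. Choose $g_0\ge0$ with the following properties:

- It equals $m_*(x)((t_3-t)^+)^2$ for $t$ near $[t_3,T]$.
- It is smooth on $\{t\le t_3\}$, with $C^4$ norm $O(\varepsilon_0)$ there. It vanishes near $t=0$ and is independent of $x$ near $\Sigma$.
- Its zero set in $\{t\ge t_0\}$ is $F\cup\bar Q_*$.
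- It satisfies $g_0\le2^{-j}r_js_j$ on $Z_j$.

To construct $g_0$, start from $m_*\omega\,((t_3-t)^+)^2$. Add a small bump in $t$, cut off to vanish near $Z(r_0)$, and a series of sufficiently small bumps supported in $U\setminus F$. Each of the latter meets only finitely many $Z_j$, because $\Gamma\subset F$.

Define
$$\bar y=y^0-g_0-\sum_{j\ge1}s_jg_j,\qquad g=y_b-\bar y,\qquad\bar u=\bar y_t-\Delta\bar y+d(\bar y),\qquad\bar D=D_{\bar y}.$$
Then $g\ge0$ and $\{g=0\}=F\cup\bar Q_*$. The control $\bar u$ is Lipschitz and belongs to $W$. As $\varepsilon_0\to0$, we have $\bar y\to y^0$ and $\bar u\to u^0$ uniformly and in $W$. For small $\varepsilon_0$, the bounds $u_a,u_b,y_a$ are therefore inactive with a margin, and we can set

$$\bar p=\frac c{d''(\bar y)}+\nu\omega\,(d(y_b)-\bar u),\qquad u_d=\bar u+\frac{\bar p}\nu,\qquad\mu^\Gamma=\sum_{j\ge1}M_j\mu_j.$$

The quotient is understood as zero outside $\operatorname{supp}c$. We take $M_j=\frac23\kappa s_{j-1}$; finitely many $M_j$ will be increased in Section 4. The functions $u_d$ and $\mu^\Gamma$ are smooth. The function $\bar p$ is continuous, lies in $H^{2,1}(Q)$, satisfies the Neumann condition, and vanishes on $Q_*$.

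For $t<t_3$, put $y_d=\bar y+\mu^\Gamma-\bar D^*\bar p$. This formula extends smoothly across $t_3$ when $(t_3-t)^+$ is replaced by $t_3-t$. Since $\bar p=-2\nu m_*(t_3-t)+O((t_3-t)^2)$, its value at $t_3$ is $y_b+2\nu m_*$. Continue $y_d$ smoothly to $\bar Q_*$, independent of $x$ near $\Sigma$, with $y_d-y_b\ge\nu m_*$. Set
$$\bar\mu=\mu^\Gamma+(y_d-y_b)1_{Q_*}.$$
Then
$$\bar D^*\bar p=\bar y-y_d+\bar\mu,\qquad\nu(\bar u-u_d)+\bar p=0,\qquad\bar\mu\ge0,\qquad\operatorname{supp}\bar\mu=\{g=0\}.$$
Thus $\bar\mu$ is the multiplier of $\bar u$. It is unique because the control bounds are inactive. Moreover, $\bar u=d(y_b)$ on the open set $\{\bar\mu>0\}$, and by continuity on $\{g=0\}$.

For $u\in U_{ad}$ we always write
$$y=G(u),\qquad z=\bar y-y,\qquad v=\bar u-u.$$
The upper state constraint reads $g+z\ge0$. We have $v=\bar Dz-d_2(z)$, where $d_2(z)=d(\bar y-z)-d(\bar y)+d'(\bar y)z$. Inserting the definitions of $y_d$ and $u_d$ gives

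$$\begin{aligned}f(u)-f(\bar u)&=(\bar\mu,z)+\tfrac12\|z\|^2+\tfrac\nu2\|v\|^2-(\bar p,d_2(z))\\&=(\bar\mu,z)+\tfrac12B(z,z)+o(\|z\|_W^2),\end{aligned}\tag{3.6}$$

where
$$B(z,k)=\nu(\bar Dz,\bar Dk)+\big((1-\bar p\,d''(\bar y))z,k\big).$$
By Lemma 3.2, we can fix first $\delta$ and then $\varepsilon_0$ so small that

$$|B(z,k)-\langle z,k\rangle+(cz,k)|\le\eta\|z\|_W\|k\|_W\qquad\forall z,k\in W,\tag{3.7}$$
$$|\theta_L^{-1}B(\bar u,k)+\ell(k)|\le2\eta\|k\|_W\qquad\forall k\in V,\tag{3.8}$$
$$|(\bar p,d_2(z))|\le\tfrac\nu4\|v\|^2\qquad\text{if }u\in U_{ad},\ \tau_0z=\tau_1z=0.\tag{3.9}$$

Suppose that $k_n\rightharpoonup k$ in $W$, with $k\in V$ and $\|k_n\|_W\to R\le2$. Put $\sigma=\ell(k)$. Then $|\sigma|\le R$, and Lemma 3.1 gives $E_\chi(k,k)\le(1+\kappa)\sigma^2+(1-\alpha)(R^2-\sigma^2)$. Since $(ck_n,k_n)\to(ck,k)$, Lemma 3.2 and (3.7) yield

$$\liminf B(k_n,k_n)\ge-\kappa\sigma^2+\alpha(R^2-\sigma^2)-O(\eta),\qquad B(k,h_\infty)=-\kappa\sigma+O(\eta).\tag{3.10}$$

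### 3.4. The feasible set at the scales $s_j$

The next two lemmas remain valid when finitely many $M_j$ are increased.

**Lemma 3.4.** *There are $\varepsilon_j\to0$ such that all $z\in W$ and $e\in L^2(Q)$ with $g+z+e\ge0$ on $Z_j$ satisfy*

$$|\ell(z)|\le\int_S\hat w|\tau_1z|\le(\mu_j,z)+(\beta+\varepsilon_j)s_j+\varepsilon_j\|z\|_W+Cr_j^{-2}\|e\|.\tag{3.11}$$

*Moreover, for large $j$,*

$$g+s_jh_j\ge0,\qquad(\bar\mu,h_j)\le\big(\tfrac23\kappa\beta+o(1)\big)s_j.\tag{3.12}$$

*Proof.* On $Z_j$, (3.2) and (3.5) give $g_i=0$ for $1\le i<j$ and $g_i\le r_j(a+2^{-j})$ for $i\ge j$. Hence $g\le r_js_j(a+o(1))$ on $Z_j$.

Use (3.1) with the sign of $x_1$ opposite to that of $\tau_1z(\zeta)$, and average over $r_j-r_j^2<|x_1|<r_j$. This gives
$$(r_j-r_j^2)|\tau_1z|\le\tau_0z+r_js_j(a+o(1))+r_j^{3/2}\|\partial_1^2z(\cdot,\zeta)\|_{L^2}+r_j^{-1}\|e(\cdot,\zeta)\|_{L^2}.$$
Multiply by $\hat w/r_j$, integrate over $S$, and apply (3.3). This proves (3.11).

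On $U_0$, the inequality $g+s_jh_j\ge0$ follows from (3.5). Outside $U_0$, the $h_j$ are supported in a fixed set on which $g$ has a positive lower bound.

For $i\le j$ we have $(\mu_i,h_j)=0$. For $i>j$ we have $0\le h_j\le\tilde h+r_{j+1}a$ on $Z_i$, so
$$(\mu_i,h_j)\le\beta r_{j+1}/r_i+C2^{-i}.$$
The term $i=j+1$ gives the bound in (3.12). The remaining terms sum to $o(s_j)$ by the choice of the amplitudes. ∎

From now on, $j$ may run through a subsequence.

**Lemma 3.5.** *Let $k_j\rightharpoonup k$ in $W$ and $\|e_j\|=O(\sqrt{s_j})$. Assume that $g+s_j(k_j+e_j)\ge0$ on $Z_1\cup Q_*$ and that $(\bar\mu,k_j+e_j)=O(s_j)$. Then $k=0$ a.e. on $\{\bar\mu>0\}$, $k\in V$, and*
$$|\ell(k)|\le\beta,\qquad\liminf s_j^{-1}(\mu^\Gamma,k_j+e_j)\ge\tfrac23\kappa|\ell(k)|.$$

*Proof.* We have $k_j+e_j\ge0$ on $\operatorname{supp}\bar\mu$ and $(\bar\mu,k_j+e_j)\to0$. This and (3.4) give the first two assertions. Also $(\mu_j,k_j+e_j)=O(s_j/s_{j-1})\to0$ and $C_j\|e_j\|\to0$.

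Apply (3.11) to $z=s_jk_j$ and $e=s_je_j$. At level $j$ it gives $|\ell(k)|\le\beta$. At level $j+1$ it gives $\liminf(\mu_{j+1},k_j+e_j)\ge|\ell(k)|$. Since $M_{j+1}=\frac23\kappa s_j$ for large $j$, the last assertion follows. ∎

## 4. Quadratic growth

**Lemma 4.1.** *Quadratic growth holds at $\bar u$ for all feasible controls in an $L^2$-neighborhood of $\bar u$.*

*Proof.* Otherwise there are feasible $u_n$ with $0<\rho_n=\|z_n\|_W\to0$ and $f(u_n)-f(\bar u)\le o(\rho_n^2)$. By (3.6), $(\bar\mu,z_n)=O(\rho_n^2)$. Pass to a subsequence with $z_n/\rho_n\rightharpoonup k$. Then $k$ vanishes on $\{\bar\mu>0\}$, so $k\in V$. Put $\sigma=\ell(k)$.

If $\sigma\ne0$, let $\xi_n=|\sigma|\rho_n/\beta$ and choose $j=j(n)$ with $s_j\le\xi_n<s_{j-1}$. By (3.11),
$$(\mu_j,z_n)\ge\beta(\xi_n-s_j)-o(\rho_n),\qquad(\mu_{j+1},z_n)\ge\beta\xi_n-o(\rho_n).$$
All $(\mu_i,z_n)$ are nonnegative. Therefore
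$$(\bar\mu,z_n)\ge\tfrac23\kappa\big[\xi_n(\mu_j,z_n)+s_j(\mu_{j+1},z_n)\big]\ge\frac{2\kappa\sigma^2}{3\beta}\rho_n^2-o(\rho_n^2).$$
The resulting bound is trivial if $\sigma=0$. Now (3.6) and (3.10), with $R=1$, imply
$$0\ge\tfrac\kappa6\sigma^2+\tfrac\alpha2(1-\sigma^2)-O(\eta).$$
This is false for small $\eta$. ∎

*Proof of Theorem 2.3(i).* Increase $M_1,\dots,M_n$ by $n$. This changes only $\bar\mu$ and $y_d$, and it adds $n\sum_{j\le n}(\mu_j,z)\ge0$ to $f(u)-f(\bar u)$ for feasible $u$. Lemma 4.1 thus holds with constants independent of $n$.

Suppose that, for every $n$, the modified problem has a feasible $u_n$ with $f(u_n)-f(\bar u)<\|v_n\|^2/n$. Then $\liminf\|v_n\|>0$. Along a subsequence, $u_n\rightharpoonup u$ with $u$ feasible, and $(\mu_j,z)=0$ for all $j$. By (3.4) and (3.11), $\tau_0z=\tau_1z=0$. The first line of (3.6) and (3.9) give
$$0\ge\tfrac\nu2\limsup\|v_n\|^2-\tfrac\nu4\|v\|^2>0,$$
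a contradiction. Global growth therefore holds for some $n$. We fix this $n$, which completes the choice of the data.

By comparison, $G'(\bar u)1\ge(1-e^{-Ct})/C$. Hence, for $u_0=\bar u-\varepsilon$ with small $\varepsilon>0$, there is $\varrho>0$ such that

$$u_a+\varrho\le u_0\le u_b-\varrho,\qquad y_a+\varrho\le\lambda u_0+G(u)+G'(u)(u_0-u)\le y_b-\varrho\tag{4.1}$$

at $(\lambda,u)=(0,\bar u)$. This is the linearized Slater condition. The other assertions of (i) were shown in Section 3.3. ∎

By continuity, (4.1) holds with a smaller $\varrho$ in a neighborhood of $(0,\bar u)$ in $[0,\infty)\times U_{ad}$.

**Remark 4.2.** The direction $h_\infty$ is a limit of feasible directions and satisfies $(\bar\mu,h_\infty)=0$, while $B(h_\infty,h_\infty)=-\kappa+O(\eta)<0$. Thus the Hessian of the Lagrangian is negative in a critical direction.

## 5. Accumulation of local solutions

We begin with the estimate that gives convergence in $L^\infty$.

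**Lemma 5.1.** *Near $(0,\bar u)$, every local solution of $(P_\lambda)$ is stationary. If $(\lambda_n,u_n)\to(0,\bar u)$ in $\mathbb R\times L^2(Q)$ are stationary pairs of the Lavrentiev method, then $\|u_n-\bar u\|_\infty\to0$.*

*Proof.* Near $(0,\bar u)$, the lower mixed constraint is inactive with a margin. Define $Y_\lambda>0$ by $Y_\lambda+\lambda d(Y_\lambda)=y_b$. Testing $\lambda(y_t-\Delta y+d(y))+y\le y_b$ with $(y-Y_\lambda)^+$ gives $y\le Y_\lambda$, that is,

$$(y_b-y)/\lambda\ge d(Y_\lambda)\ge0>u_a.\tag{5.1}$$

Thus, for a sufficiently small tolerance, no point is almost active for both a lower and an upper bound. This separation and the Slater condition (4.1) imply the existence of multipliers in $L^\infty(Q)$ at a local solution. This is the theorem of Rösch and Tröltzsch [20], in the form used in [17, proof of Theorem 4.6].

Now let $(\lambda_n,u_n)$ be as stated, with multipliers $\mu^n\ge0$ and adjoint states $p_n$. Let $A_n$ be the active set of the upper mixed constraint. Since $y_n\to\bar y$ uniformly, $g=o(1)$ uniformly on $A_n$. Hence $\bar u=d(y_b)+o(1)$ there, and (5.1) gives

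$$u_n\ge\bar u-o(1)\quad\text{uniformly on }A_n.\tag{5.2}$$

The function $q_n=p_n-\bar p$ satisfies $D_{y_n}^*q_n=\mu^n-\bar\mu+e_n$ with $\|e_n\|_\infty\to0$, and

$$\nu(u_n-\bar u)+q_n+\lambda_n\mu^n\ \begin{cases}\le0&\text{where }u_n>u_a,\\ \ge0&\text{where }u_n<u_b.\end{cases}\tag{5.3}$$

Therefore $q_n\le\delta_n$ on $A_n$ for some positive $\delta_n\to0$. Test the equation with $(q_n-\delta_n-\|e_n\|_\infty(T-t))^+$, which vanishes where $\mu^n>0$. This gives $q_n\le o(1)$ uniformly in $Q$.

Comparison also gives $q_n\ge-C$. Integrating the equation then shows that $\mu^n$ is bounded in $L^1(Q)$. The measure of $\{u_n=u_b\}$ tends to zero, so (5.3) implies $q_n^-\to0$ in $L^1(Q)$.

Extend $q_n$ by zero for $t>T$. Since $(-\partial_t-\Delta)q_n\ge-C$, the Neumann heat semigroup yields
$$q_n(t)\ge-e^{s\Delta}q_n^-(t+s)-Cs.$$
Averaging over $s\in(\varepsilon,2\varepsilon)$, we find $\|q_n^-\|_\infty\le C_\varepsilon\|q_n^-\|_{L^1}+2C\varepsilon$. Thus $q_n\to0$ uniformly. Now (5.3) gives $u_n\le\bar u+o(1)$ in $Q$ and $u_n\ge\bar u-o(1)$ outside $A_n$. Together with (5.2), this proves the lemma. ∎

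Define
$$\mathcal U_j=\{u\in U_{ad}:\ \ell(z)\ge\tfrac23s_j,\ \|z\|_W\le2s_j\},$$
and let $\partial\mathcal U_j$ be the subset where at least one of the two inequalities is an equality. The sets $\mathcal U_j$ are weakly compact and do not contain $\bar u$. They shrink to $\bar u$ and are pairwise disjoint for large $j$.

**Lemma 5.2.** *For large $j$, some feasible control in $\mathcal U_j$ satisfies $f(u)<f(\bar u)+\kappa s_j^2/5$, while every feasible control in $\partial\mathcal U_j$ satisfies $f(u)>f(\bar u)+\kappa s_j^2/5$.*

*Proof.* The control associated with the state $\bar y-s_jh_j$ differs from $\bar u$ by $O(s_jC_j)$ in $L^\infty$. By (3.12), it is feasible for large $j$, and it lies in $\mathcal U_j$. By (3.6), (3.10) and (3.12), its cost exceeds $f(\bar u)$ by at most $(\kappa/6+O(\eta)+o(1))s_j^2$.

Suppose that the second assertion fails along a subsequence. Let $k_j=z_j/s_j\rightharpoonup k$, $\|k_j\|_W\to R$ and $\sigma=\ell(k)$. By (3.6), Lemma 3.5 applies with $e_j=0$. Hence $\frac23\le\sigma\le\frac43$ and
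$$\tfrac\kappa5\ge\tfrac23\kappa\sigma-\tfrac12\kappa\sigma^2+\tfrac\alpha2(R^2-\sigma^2)-O(\eta).$$
If $\sigma=\frac23$, the right side is at least $\frac29\kappa-O(\eta)$. If $R=2$, it is at least $\alpha-O(\eta)$. Both cases are impossible for small $\eta$. ∎

*Proof of Theorem 2.3(ii) and (iii).* Fix a large $j$. By Lemma 5.2, every minimizer of $f$ over the feasible part of $\mathcal U_j$ avoids $\partial\mathcal U_j$. It is therefore a local solution of $(P)$. A continuous feasible curve from it to $\bar u$ must meet $\partial\mathcal U_j$, where the cost is larger.

Now restrict either regularized problem to $\mathcal U_j$. A feasible control satisfying the linearized Slater condition is a uniform limit of controls feasible for $(P_\lambda)$ [17, Lemma 4.7]. Hence, for both methods, the restricted problems have minimizers $u_{j,\lambda}$ for small $\lambda$. The upper limit of their optimal values is at most the restricted minimum of $(P)$.

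Every weak limit point of $u_{j,\lambda}$ as $\lambda\to0$ is feasible and lies in $\mathcal U_j$. By lower semicontinuity it is a restricted minimizer, and the values of $f$ converge. The states converge uniformly, so $\|u_{j,\lambda}-u_d\|$ converges as well, and the convergence of the controls is strong. Consequently, for all small $\lambda$, the control $u_{j,\lambda}$ avoids $\partial\mathcal U_j$ and is a local solution of the regularized problem.

Applying this to any finite number of the disjoint sets $\mathcal U_j$ proves the second assertion of (iii). The same argument with $U_{ad}$ in place of $\mathcal U_j$ proves the first.

Finally, let $u_j$ be a limit point of the Lavrentiev solutions $u_{j,\lambda}$. Given $\varepsilon>0$, Lemma 5.1 yields $\|u_{j,\lambda}-\bar u\|_\infty\le\varepsilon$ for large $j$ and then small $\lambda$. This bound passes to $u_j$, which proves (ii). ∎

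## 6. Nonexistence of regularization paths

For each method, we define below a number $\theta>0$ and a continuous curve $\lambda\mapsto z^\lambda\in W$ with $z^0=0$. The curve describes the leading displacement of the state caused by the regularization. With $k=(z-z^\lambda)/s_j$, put

$$\mathcal N_j=\{(\lambda,u)\in[0,\infty)\times U_{ad}:\ \theta\lambda<3\kappa s_j,\ \ell(k)<\tfrac56,\ \|k\|_W<2\}.$$

These relatively open neighborhoods shrink to $(0,\bar u)$. We shall prove that, for large $j$, their relative boundaries contain no stationary pair.

Suppose that such pairs $(\lambda,u)$ exist for infinitely many $j$. We write $s=s_j$ and $k_j=(z-z^\lambda)/s$, and suppress the other indices. Along a subsequence,
$$\theta\lambda/s\to\Lambda\in[0,3\kappa],\qquad k_j\rightharpoonup k,\qquad\|k_j\|_W\to R\le2,\qquad\sigma:=\ell(k)\le\tfrac56,$$
and

$$\sigma=\tfrac56\quad\text{or}\quad\Lambda=3\kappa\quad\text{or}\quad R=2.\tag{6.1}$$

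Moreover, $\|z\|_\infty\to0$, and the lower state bound plays no role. The computation that gave (3.6) also gives, for $\varphi\in W$,

$$-\nu(u-u_d,D_y\varphi)-(y-y_d,\varphi)=(\bar\mu,\varphi)+B(z,\varphi)+O\big(\|z^2\|+\|z\bar Dz\|\big)\|\varphi\|_W.\tag{6.2}$$

For both methods we shall show that $k\in V$, $|\sigma|\le\frac43$, and

$$\tfrac23\kappa|\sigma|\le\tfrac23\kappa+\limsup B(k_j,h_j-k_j)-\Lambda(1-\sigma)+\Lambda L\sqrt{R^2-\sigma^2}+O(\eta).\tag{6.3}$$

### 6.1. Moreau-Yosida regularization

Here the displacement comes from a layer at the junction $t=t_3$. This is the only purpose of the contact region $Q_*$. Define the $C^{1,1}$ function
$$\Phi(X)=\begin{cases}2e^{X-1}-2-(X^+)^2,&X\le1,\\-1,&X\ge1.\end{cases}$$
Put $\varepsilon=\sqrt{\nu\lambda}$, $X=(t_3-t)/\varepsilon$, and $\hat\mu=\bar\mu-2\nu m_*1_{Q_*}$. The function $\hat\mu$ belongs to $W$, and $\bar D\hat\mu$ is bounded. We take
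$$\theta=\nu\varepsilon_0,\qquad z^\lambda=\lambda\big(\nu m_*\omega\,\Phi(X)-\hat\mu\big).$$

Let $\mu^\lambda=\lambda^{-1}(g+z^\lambda)^-$ and $g^\lambda=(g+z^\lambda)^+$. The function $(X^+)^2+\Phi(X)$ equals $2(e^{X-1}-1)$ for $X\le1$ and is nonnegative for $X\ge1$. Using $\bar\mu\ge\nu m_*$ on $Q_*$, we find for small $\lambda$ that
$$\mu^\lambda=\bar\mu-\nu m_*\Phi''(X),\qquad\mu^\lambda\ge\max(\mu^\Gamma,\bar\mu/4),\qquad g^\lambda=g\ \text{ on }\{\omega=0\}\cup Q_*.$$
The $h_j$ vanish on a fixed neighborhood of $\bar Q_*$. Hence, for large $j$,
$$g^\lambda+sh_j\ge0,\qquad(\mu^\lambda,h_j)=(\bar\mu,h_j).$$

**Lemma 6.1.** *The functionals $\mathcal R_\lambda(\varphi)=\lambda^{-1}\big[B(z^\lambda,\varphi)-(\mu^\lambda-\bar\mu,\varphi)\big]$ are bounded in $W^*$ as $\lambda\to0$. If $\varphi_\lambda\rightharpoonup\varphi$ in $W$ and $\varphi=0$ on $\{\bar\mu>0\}$, then $\mathcal R_\lambda(\varphi_\lambda)\to-\theta B(m\omega,\varphi)$.*

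*Proof.* For small $\lambda$,

$$\bar Dz^\lambda=-\varepsilon m_*\Phi'(X)+\lambda\big(\nu\Phi(X)\bar D(m_*\omega)-\bar D\hat\mu\big).\tag{6.4}$$

Integration by parts shows that $\nu(-\varepsilon m_*\Phi',\varphi_t)$ equals $(\mu^\lambda-\bar\mu,\varphi)$, up to an exponentially small term at $t=T$. The remaining contribution of the first term in (6.4) to $\mathcal R_\lambda(\varphi)$ is
$$-\nu^2\int\Phi'(X)\,\big((-\Delta+d'(\bar y))m_*,\varphi\big)_\Omega\Big|_{t=t_3-\varepsilon X}\,dX.$$
This is bounded in $W^*$, since $\Phi'$ is integrable. Along the given sequence it tends to zero, because $\varphi_\lambda\to\varphi$ in $C([0,T];L^2(\Omega))$ and $\varphi(t_3)=0$.

After division by $\lambda$, the second term in (6.4) and $z^\lambda$ converge in $L^2(Q)$. Almost everywhere on $\{\bar\mu=0\}$, their limits are $-\nu\bar D(m_*\omega)$ and $-\nu m_*\omega$. On the open set $\{\bar\mu>0\}$, both $\varphi$ and $\bar D\varphi$ vanish. This identifies the limit. ∎

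Take $\varphi_j=h_j-k_j$. By (6.4), $\|\bar Dz^\lambda\|_\infty\to0$. Therefore
$$u-sD_y\varphi_j=\bar u+(D_yz-v)-D_yz^\lambda-sD_yh_j\to\bar u\quad\text{uniformly},$$
and this control is admissible for large $j$. Further, $\|z\|=O(s)$ and $z=z^\lambda+sk_j$, so the remainder in (6.2) is $o(s)$. The variational inequality and the adjoint equation thus yield

$$(\mu-\mu^\lambda,\varphi_j)\le sB(k_j,\varphi_j)+\lambda\mathcal R_\lambda(\varphi_j)+o(s).\tag{6.5}$$

Put $e_j=\lambda(\mu-\mu^\lambda)/s$. Since $\mu=\lambda^{-1}(g+z)^-$, we have
$$g^\lambda+s(k_j+e_j)=(g+z)^+.$$
This function is nonnegative and orthogonal to $\mu$. Comparing it with $g^\lambda+sh_j\ge0$ gives $(\mu,\varphi_j-e_j)\ge0$. With (6.5), we obtain
$$\frac{(\mu^\lambda,k_j+e_j)}s+\frac{\|e_j\|^2}\lambda\le\frac{(\bar\mu,h_j)}s+B(k_j,\varphi_j)+\frac\lambda s\mathcal R_\lambda(\varphi_j)+o(1).$$

The right side is bounded, and $k_j+e_j\ge0$ where $\mu^\lambda>0$. Hence $\|e_j\|=O(\sqrt s)$ and $(\bar\mu,k_j+e_j)=O(s)$. Lemma 3.5 applies. It gives $k\in V$ and $|\sigma|\le\frac43$, and it bounds the lower limit of the left side below by $\frac23\kappa|\sigma|$.

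By Lemma 6.1, (3.7) and $c\omega=0$, the term $\frac\lambda s\mathcal R_\lambda(\varphi_j)$ tends to
$$-\Lambda B(m\omega,h_\infty-k)=-\Lambda(1-\sigma)+\Lambda\langle m\omega,k-\sigma h\rangle+O(\eta).$$
Since $\|k-\sigma h\|_W^2\le R^2-\sigma^2$, (3.12) now gives (6.3).

### 6.2. Lavrentiev regularization

Here we take $\theta=\theta_L$ and $z^\lambda=\lambda\bar u$. Then $\|z\|_W=O(s)$. Put $e_j=\lambda v/s$, so that $\|e_j\|=O(s)$ and
$$g+s(k_j+e_j)=y_b-\lambda u-y\ge0.$$
Complementarity and (3.12) imply $(\mu,h_j-k_j-e_j)\ge0$. Define $\varphi_j\in W$ by
$$\varphi_j+\lambda D_y\varphi_j=h_j-k_j-e_j.$$

We claim that $\psi_j:=\varphi_j-(h_j-k_j)\to0$ in $W$. Indeed, $\psi_j+\lambda D_y\psi_j=\lambda f_j$, where
$$f_j=(D_yz-v)/s-D_y(h_j+\lambda\bar u/s).$$
This sequence converges in $L^2(Q)$, because $D_yz-v=O(z^2)$. For every $\psi\in W$ we have $(D_y\psi,\psi)\ge0$, and hence $\lambda\|D_y\psi\|\le\|\psi+\lambda D_y\psi\|$. Applied to $\psi=\psi_j-\lambda\tilde f$ with $\tilde f\in W$, this gives
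$$\|D_y\psi_j\|\le\|f_j-\tilde f\|+2\lambda\|D_y\tilde f\|.$$
The claim follows from the density of $W$ in $L^2(Q)$.

By Lemma 5.1, the control bounds are inactive for large $j$, so $\nu(u-u_d)+p+\lambda\mu=0$. By the adjoint equation, the left side of (6.2) for $\varphi=\varphi_j$ equals $(\mu,\varphi_j+\lambda D_y\varphi_j)$, which is nonnegative. Consequently,
$$\frac{(\bar\mu,k_j+e_j)}s\le\frac{(\bar\mu,h_j)}s+B(k_j,h_j-k_j)+\frac\lambda s\big[B(\bar u,\varphi_j)-(\bar\mu,D_y\varphi_j)\big]+o(1).$$

The right side is bounded, so Lemma 3.5 applies again. In particular, $h_\infty-k$ vanishes on the open set $\{\bar\mu>0\}$, and therefore $(\bar\mu,D_y\varphi_j)\to0$. By (3.8),
$$\lim\frac\lambda sB(\bar u,\varphi_j)=-\Lambda(1-\sigma)+O(\eta).$$
This proves (6.3) for the Lavrentiev method.

### 6.3. Proof of Theorem 2.3(iv)

Insert (3.10) into (6.3). Since $\Lambda\le3\kappa$, the choice of $\kappa$ gives
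$$\Lambda L\sqrt{R^2-\sigma^2}\le\tfrac\alpha2(R^2-\sigma^2)+\tfrac\kappa{72}.$$
We arrive at
$$(1-\sigma)\big(\kappa\sigma+\Lambda-\tfrac23\kappa\big)+\tfrac\alpha2(R^2-\sigma^2)\le\tfrac\kappa{72}+O(\eta),\qquad-\tfrac43\le\sigma\le\tfrac56.$$
In the three cases of (6.1), the left side is at least $\kappa/36$, $\kappa/6$, and $\alpha-\frac{14}3\kappa\ge\kappa$, respectively. Each case is impossible for small $\eta$. Hence $\partial\mathcal N_j$ contains no stationary pair for large $j$.

A connected set of stationary pairs with $(0,\bar u)$ in its closure meets every $\mathcal N_j$. It must therefore be contained in $\mathcal N_j$ for all large $j$. This is impossible, because its elements have $\lambda>0$. ∎

By (iii) and Lemma 5.1, the global solutions of both regularized problems are stationary for small $\lambda$. Thus every selection $\lambda\mapsto u_\lambda$ of global solutions has discontinuities that accumulate at $\lambda=0$.

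## 7. The linear heat equation

*Proof of Theorem 2.4.* Carry out Section 3 with $d=0$, omit Lemma 3.2, and take $\bar p=-\nu\bar u$. Near $[t_3,T]$ this agrees with the previous choice. Hence $y_d$ is smooth, $u_d=0$, and Lemma 3.4 holds.

Since $C_c^\infty(Q)$ is dense in $W^*$, there is $\psi\in C_c^\infty(Q)$ with $|(\psi,k)-\langle h,k\rangle|\le\eta\|k\|_W$ for all $k\in W$. For the desired state $y_d-\rho\psi$, the cost relative to that of $\bar u$ is exactly
$$(\bar\mu,z)+\tfrac12\|z\|_W^2-\rho(\psi,z).$$
Its minimizer $z_\rho$ has a nonpositive value. Hence $\|z_\rho\|_W\le4\rho$ and $(\bar\mu,z_\rho)=O(\rho^2)$.

For $\rho=2s_j$, the feasible choice $z=s_jh_j$ has value at most
$$\big(\tfrac23\kappa+\tfrac12-2+O(\eta)+o(1)\big)s_j^2\le-s_j^2.$$
Therefore $(\psi,z_\rho)/\rho\ge\frac14$ for large $j$.

For $\rho=\sqrt{s_js_{j-1}}$, let $k$ be a weak limit point of $z_\rho/\rho$. As before, $k\in V$. Both $(\mu_j,z_\rho)/\rho=O(\rho/s_{j-1})$ and $s_j/\rho$ tend to zero. By (3.11), $\langle h,k\rangle=\ell(k)=0$. Thus $\limsup(\psi,z_\rho)/\rho\le4\eta<\frac14$ along this sequence.

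The difference quotients of the optimal states therefore have no weak limit. The same holds for the controls, since $G$ is linear and bounded. ∎
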